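# Accuracy Limits of Performance Models for Randomized Similarity Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache may answer a request with a nearby item. The policy RND-LRU does so at random, and the RND-TTL approximation estimates its hit rate by solving a fixed point system. We study the worst-case accuracy of this estimate and of every efficient alternative. We assume independent requests and an acceptance probability that is a non-increasing function of distance with bounded support. For items in $\mathbb R^D$, every solution of the RND-TTL system is within a factor $40\cdot 9^D$ of the stationary hit rate, and errors exponential in $D$ do occur. Our main result shows that every acceptance function, except that of exact LRU, has such a limitation. Approximating the stationary hit rate within any constant factor is PSPACE-hard for $N$ items in dimension $O(\log N)$ with polynomially bounded integer popularities. If popularities are written in binary and the acceptance function is efficiently computable, the same holds for the factor $2^{cD}$, for some $c>0$ depending on that function.

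**Keywords:** Similarity caching, Time-to-live approximation, Computational complexity

## 1. Introduction

A similarity cache serves a request with a stored item that is close enough to the requested one. Such caches were introduced for image retrieval [1] and contextual advertising [2], and are now also placed in front of large language models [3]. Their basic replacement policy is RND-LRU [2], which accepts the nearest cached item with a probability depending on its distance. The threshold policy SIM-LRU and classic LRU are special cases.

For LRU under independent requests, the hit rate is well described by the time-to-live (TTL) approximation [4, 5], which has a rigorous asymptotic justification [6, 7]. Ben Mazziane, Alouf, Neglia and Menasche [8, 9] extended the method to RND-LRU. Their RND-TTL approximation performs well on traces, and they left the analysis of its accuracy open. Behind this lies a broader question: can any tractable model do for RND-LRU what the TTL approximation does for LRU?

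Known hardness results for similarity caching concern optimization. Finding the best static allocation is NP-hard [10], and so is finding the best offline policy [3]. Neither result says that a given policy is hard to evaluate. Hardness of evaluation is known in other settings, including cache analysis of programs [11], constrained random walks [12] and evolutionary dynamics on graphs [13].

One might expect randomization to make RND-LRU easy to analyze. When acceptance probabilities are below one, no cached item can keep another item out. We show that competition for refreshes is enough to make the cache carry out an arbitrary polynomial-space computation.

Under the assumptions of Sec. 2.3, our contributions are the following.

- We prove that every solution of the RND-TTL system is within a factor $40\cdot9^D$ of the true hit rate in $\mathbb R^D$, for all popularities, capacities and acceptance functions. An explicit formula has a guarantee of the same order.
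- We give a SIM-LRU cache for which some solution is off by a factor $2^{\Omega(D)}$.
- We prove that, for every acceptance function except that of LRU, constant-factor approximation is PSPACE-hard in dimension $O(\log N)$.
- For efficiently computable acceptance functions other than that of LRU, and binary popularities, we strengthen the factor to $2^{cD}$. Unless P = PSPACE, no polynomial-time method for all dimensions improves on the RND-TTL guarantee by more than the constant in the exponent.

Section 2 gives background, notation and assumptions. Section 3 bounds the error of RND-TTL, Sec. 4 proves the hardness result, and Sec. 5 concludes. The longer proofs are in the appendices.

**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $N$, $C$, $D$ | catalog size, cache capacity, dimension |
| $\lambda_x$ | request rate of item $x$ |
| $\varphi$, $d$ | acceptance function, similarity threshold |
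| $o_y$ | probability that $y$ is cached |
| $\iota_y$, $\rho_y$ | rate of insertions of $y$, rate of hits served by $y$ |
| $H$, $\tilde H$, $\hat H$ | true hit rate, RND-TTL estimate, explicit estimate |

## 2. Background, Notation and Assumptions

### 2.1. Similarity Caching

RND-LRU keeps an ordered list of $C$ items. Each request carries an independent *mark* $u$, uniform on $(0,1)$. Let $x$ be the requested item and $y$ the nearest cached item, with ties broken by any fixed order. If $u<\varphi(\mathrm{dis}(x,y))$, the request is a hit and $y$ moves to the front. Otherwise it is a miss: $x$ is inserted at the front and the last item is evicted.

We say that the request *touches* the item that it places at the front. The cache holds the $C$ most recently touched distinct items. The hit rate $H$ is the stationary probability that a request is a hit.

### 2.2. The RND-TTL Approximation

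Normalize $\sum_x\lambda_x=1$. Given occupancies $(o_y)$, form a random cache that contains each $y$ independently with probability $o_y$. Against this cache, let $h_x$ be the hit probability of $x$, let $\iota_x=\lambda_x(1-h_x)$, and let $\rho_y$ be the rate of hits served by $y$.

Write $\iota_y=(1-o_y)\lambda_y^i$ and $\rho_y=o_y\lambda^r_y$, where $\lambda^i_y$ is the insertion rate when $y$ is absent and $\lambda_y^r$ is the refresh rate when it is present. The RND-TTL system [9] is

$$
\frac{o_y}{1-o_y}=\lambda_y^i\,\frac{e^{\lambda_y^rT}-1}{\lambda_y^r}\quad\text{for all }y,\qquad \sum_y o_y=C. \tag{1}
$$

A solution $(o,T)$ yields the estimate $\tilde H=\sum_x\lambda_xh_x=\sum_y\rho_y$.

### 2.3. Notation and Assumptions

**Assumption 1.** The catalog is a finite subset of $\mathbb R^D$ with the Euclidean distance. Items are requested according to independent Poisson processes with positive rates.

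**Assumption 2.** The function $\varphi:[0,\infty)\to[0,1]$ is non-increasing, $\varphi(0)=1$, and $d=\sup\{r:\varphi(r)>0\}$ is finite.

The policy is LRU when $d=0$. For $d>0$, we speak of the *threshold case* if $\varphi=1$ on $[0,d)$, as in SIM-LRU, and of the *randomized case* otherwise.

A *background* item is one at distance greater than $d$ from all others. Every instance that we construct has more than $C$ background items. Requesting $C$ of them in a fixed order leads from any state to the same state, so these instances have a unique stationary distribution. They also satisfy the cover condition of [9], which requires any $C$ items to have fewer than $N-C$ neighbors in total.

## 3. Accuracy of the RND-TTL Approximation

For $u\in(0,1)$, let $r_u$ be the largest distance $r$ between two items, possibly equal, such that $\varphi(r)>u$. A request with mark $u$ is a hit exactly when some cached item lies within distance $r_u$.

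Partition the catalog into *$u$-cells* as follows. Repeatedly choose an unassigned item as a center, and give it all unassigned items within distance $r_u/2$. Let $w_j=w_j(u)$ be the total popularity of cell $j$, and define

$$
\hat H=\int_0^1\sum_j w_j\left(1-e^{-Cw_j}\right)du. \tag{2}
$$

The integrand is a step function with at most $N^2$ steps. Given the acceptance probabilities, $\hat H$ can therefore be evaluated in polynomial time.

Two $u$-cells, possibly equal, are *close* if they contain items within distance $r_u$. Let $\kappa$ be the maximum, over $u$ and over cells, of the number of close cells. Distinct centers are more than $r_u/2$ apart, and centers of close cells are at most $2r_u$ apart. Comparing volumes gives $\kappa\le9^D$. For LRU, $\kappa=1$ in every dimension.

**Theorem 1 (Worst-case guarantee).** *Under Assumptions 1 and 2, every stationary distribution of RND-LRU and every solution of (1) satisfy*

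$$
\tfrac12\hat H\le H\le20\kappa\hat H,\qquad \tfrac12\hat H\le\tilde H\le20\kappa\hat H .
$$

*In particular, $H$ and $\tilde H$ differ by a factor of at most $40\cdot9^D$.*

**Proof.** *Lower bound on $H$.* Say that a request with mark $u$ *points to* the latest of the preceding $C$ requests that lies in the same $u$-cell, if there is one. Since $(1-w)^C\le e^{-Cw}$, a request points somewhere with probability at least $\hat H$.

A request that points to a miss is a hit, because the inserted item is still cached and cells have diameter at most $r_u$. Given the history up to a request for $x$, the expected number of later requests pointing to it is

$$
\int_0^1\sum_{i=0}^{C-1}(1-w)^iw\,du\le1,
$$

where $w$ is the popularity of the $u$-cell of $x$. By stationarity, a request points to a hit with probability at most $H$. Hence $\hat H\le2H$.

*Lower bound on $\tilde H$.* Equation (1) gives $o_y=\iota_y(e^{\lambda^r_yT}-1)/\lambda_y^r$ and $\iota_y+\rho_y=\iota_ye^{\lambda_y^rT}$. Therefore

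$$
T\iota_y\le o_y\le T(\iota_y+\rho_y),\qquad\text{and, summing,}\qquad T(1-\tilde H)\le C\le T. \tag{3}
$$

Let $\eta_j$ be the sum of $\lambda_xh_x$ over cell $j$. By (3), the occupancies in this cell add up to at least $C(w_j-\eta_j)$. Independence and the concavity of $1-e^{-Cw}$ yield

$$
\tilde H\ge\int_0^1\sum_jw_j\left(1-e^{-C(w_j-\eta_j)}\right)du\ge\int_0^1\sum_j(w_j-\eta_j)\left(1-e^{-Cw_j}\right)du\ge\hat H-\tilde H .
$$

*Upper bounds.* Let $H'$ denote either $H$ or $\tilde H$, with the corresponding $o_y$, $\iota_y$ and $\rho_y$. Call a cell *dense* if $w_j>1/(4\kappa C)$ and *sparse* otherwise. Put

$$
A=\int_0^1\sum_{\text{dense}}w_j\,du,\qquad B=\int_0^1\sum_{\text{sparse}}Cw_j^2\,du .
$$

Since $1-e^{-z}\ge4z/5$ on $[0,1/4]$, we have $\hat H\ge A/(5\kappa)+4B/5$. If $A>1/4$, then $H'\le1\le20\kappa\hat H$. Assume now that $A\le1/4$.

Let $a_y$ be the probability that a request, with its mark $u$, lies in a sparse $u$-cell and within distance $r_u$ of $y$. Then $a_y\le1/(4C)$ and

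$$
H'\le A+\sum_yo_ya_y\le\tfrac12. \tag{4}
$$

We claim that

$$
o_y\le2C(\iota_y+\rho_y). \tag{5}
$$

For RND-TTL, this follows from (3) and (4). For RND-LRU, the bound $1/2$ in (4) holds in every cache state, so $C$ misses take at most $2C$ requests on average. After a touch, an item is touched again or evicted by the $C$-th subsequent miss. Little's law gives (5).

Substituting (5) in (4) gives $H'\le A+H'/2+2C\sum_y\lambda_ya_y$. Split the last sum, for each $u$, according to whether $y$ lies in a dense cell. Using $w_iw_j\le(w_i^2+w_j^2)/2$ for close sparse cells, we get $C\sum_y\lambda_ya_y\le A/4+\kappa B$. Thus $H'\le3A+4\kappa B\le15\kappa\hat H$. ∎

**Proposition 1 (Exponential error).** *For all large $D$, there are a SIM-LRU instance in $\mathbb R^D$ and a solution of (1) with $\tilde H/H\ge2^{\Omega(D)}$.*

**Proof.** See Appendix A.

## 4. Hardness of Estimating the Hit Rate

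### 4.1. Main Result

We fix $\varphi$. An instance consists of the points, their request rates and the capacity.

**Theorem 2 (Every policy but LRU is hard).** *Let $\varphi$ satisfy Assumption 2 with $d>0$. The following hold for instances that satisfy Assumption 1, have a unique stationary distribution, and have dimension $D=O(\log N)$.*

*(a) For every $K>1$ there is a constant $h>0$ such that distinguishing $H\le h$ from $H\ge Kh$ is PSPACE-hard. This holds for integer rates bounded by a polynomial in $N$.*

*(b) Suppose that, for each fixed rational $r$, the number $\varphi(r)$ can be computed within $1/n$ in time polynomial in $n$. Then there is $c>0$ such that approximating $H$ within a factor $2^{cD}$ is PSPACE-hard, for rates written in binary.*

Part (a) also makes a sufficiently small constant additive error PSPACE-hard to achieve. The class PSPACE is the right one.

**Proposition 2 (Membership).** *If the rates and acceptance probabilities are given as rationals and the stationary distribution is unique, then $H$ can be compared with a rational number in polynomial space.*

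**Proof.** Let $P$ be the transition matrix. The stationary probabilities are proportional to the principal cofactors of $I-P$. This matrix has exponential size, and its entries are computable in polynomial time and have a common denominator of polynomial length. Determinants, sums and comparisons need space polylogarithmic in their input size [14], which here is polynomial space. ∎

**Remark 1.** Theorem 2 also limits fixed point models whose equations are hard to solve. Suppose that a model always has a solution of polynomial size, that solutions can be checked in polynomial time, and that each solution yields a constant-factor estimate in polynomial time. Guessing a solution would then give NP = PSPACE.

The proof builds a Boolean gate from two items that share their refresh traffic. When both are cached, the one with the smaller share is almost always evicted first, and other gates control the shares. These gates make errors with inverse polynomial probability, whereas the computation takes exponential time. We protect it by replication and majority voting, following von Neumann [15]. The result of the computation then decides whether a family of heavily used items stays in the cache.

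### 4.2. The Computation

Fix a PSPACE-complete language and an input word. Let $z=1$ if the word is in the language, and $z=0$ otherwise.

**Lemma 1 (A walk that forgets its start).** *In polynomial time, one can construct a circuit for a map $\Psi:\{0,1\}^n\to\{0,1\}^n$, with $n$ at least the length of the word, such that for every $s$:*

1. *$\Psi(s)$ differs from $s$ in exactly one bit $a(s)$, and $a(\Psi(s))\ne a(s)$;*
2. *the first bit of $\Psi^t(s)$ equals $z$ for all $t\ge2^n$.*

**Proof.** Define a map $\Phi$ on strings made of an answer bit, a cyclic counter and a Turing machine configuration. The counter's period exceeds the machine's running time, and $\Phi$ always increments the counter. At counter value zero, $\Phi$ records whether the configuration is accepting and then resets it. At other values it performs one machine step, leaving halted or invalid configurations unchanged. From the second reset on, the answer bit is $z$.

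A state of $\Psi$ consists of two such strings $\alpha,\alpha'$ and a two-bit phase. In phase 00, flip the first bit where $\alpha'$ differs from $\Phi(\alpha)$. In phase 11, flip the first bit where $\alpha$ differs from $\alpha'$. If there is no such bit, or in the other two phases, advance along the cycle $00,01,11,10$.

This gives property 1. Each full cycle replaces $\alpha$ by $\Phi(\alpha)$, so the answer bit of $\alpha$ is eventually always $z$. Every orbit becomes periodic within $2^n$ steps, which gives property 2. ∎

Set $k=n^2$ and $m=4k$, and represent each of the $n$ bits by $4m+1$ *replicas*. For a vector $\xi$ of replica values, let $\hat s$ be the vector of majorities. A bit is *firm* if at most $m$ of its replicas disagree with their majority. The *target* of a replica is the corresponding bit of

$$
\begin{cases}\Psi(\hat s)&\text{if all bits other than }a(\hat s)\text{ are firm},\\ \hat s&\text{otherwise.}\end{cases} \tag{6}
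$$

We express this rule by a network of gates. Each gate computes the conjunction of one or two literals "$u=b$", where $u$ is a gate and $b\in\{0,1\}$. Each gate has at most two outgoing wires. A *copy gate* has the single literal "$u=1$".

Each replica is a *slow* copy gate, whose input is its target and whose only outgoing wire leads to a copy gate. All other gates are *fast*. They form an acyclic circuit that computes (6) and feeds $\hat s_1$ into a chain of copy gates, the *readout gates*. We choose the chain so that half of all gates are readout gates. The total number $U$ of gates is polynomial in $n$ and at least $n^3$.

### 4.3. The Catalog

**Parameters.** Choose $\theta\in(0,1/10)$ such that $\varphi$ is continuous at

$$
r=d\sqrt{(2-2\theta)/(2-\theta)}.
$$

This excludes only countably many values of $\theta$. Put $q=\varphi(r)>0$. In the threshold case $q=1$. In the randomized case, take $\theta$ small enough that $q<1$.

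Fix a sufficiently small constant $\delta>0$, with $q(1+\delta)<1$ in the randomized case. Let $p=\lceil28K\rceil$ for part (a) and $p=n$ for part (b). Set

$$
\varepsilon=\delta/p,\qquad f=1/20,\qquad \sigma=1/200,\qquad C=\left\lceil p^4UL/(q\delta)\right\rceil ,
$$

where $L=\Theta(\log n)$ is large enough that $C\le e^{\delta L}$. We always take $n$ large. The constants in $O(\delta L)$ are absolute, and $e^{O(\delta L)}$ absorbs factors such as $U$, $L$ and $1/\varepsilon$.

**Items.** There are $C^2$ background items of rate $1/C$. The other items are *providers* and *clients*. Each client has an ordered list of the providers within distance $d$ of it, nearest first. No other pair of items is within distance $d$.

A *group of load $x$* consists of $C^2$ equally popular clients of total rate $xL/q$. Each client carries an equal share of this load.

Every gate $v$ has two providers $v^0,v^1$. Every readout gate also controls a provider called its *hub*. The groups are as follows.

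| Group | Load | List, nearest first |
|---|---|---|
| first pool of gate $v$ | $1$ | $v^0,v^1$ |
| second pool of gate $v$ | $1$ | $v^1,v^0$ |
| bias of a gate $v$ with $j$ literals | $(j-\frac12)f$ | $v^0,v^1$ |
| signal for a literal "$u=b$" of $v$ | $f$ | $u^{1-b},v^1,u^b$ |
| counterweight for that literal | $f$ | $u^b,u^{1-b}$ |
| payload of a hub | $p$ | the hub |

The hub of a readout gate $u$ also has a signal and a counterweight for the literal "$u=1$", with the hub in place of $v^1$. This counts as an outgoing wire of $u$.

A gate *owns* its pools, its bias, and the signals and counterweights of its outgoing wires. These groups list both of its providers, and their total load is less than $2.3$.

In the threshold case only, each gate has two more providers $g_1,g_2$, called *helpers*. We append $g_2$ to the list of every client that the gate owns. We then append $g_1$ to the lists of pool clients of total load $1.3$.

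The providers have the following request rates.

| Provider | Rate |
|---|---|
| provider of a fast gate | $\beta=e^{-1.5L}$ |
| provider of a slow gate | $\beta'=e^{-1.52L}$ |
| helper | $1$ |
| hub, randomized case | $e^{-(p+\sigma)L}$ |
| hub, threshold case | $e^{-\sigma L}$ |

**Lemma 2 (Embedding).** *The lists can be realized in polynomial time in dimension $O(\log N)$, with every client–provider acceptance probability in $[q(1-\delta),q(1+\delta)]$, and equal to 1 in the threshold case. All payload clients can be placed at the same fixed rational distance $r_0$ from their hubs.*

**Proof.** See Appendix B.

For the payload rates we use $\varphi(r_0)$ in place of $q$. The analysis tolerates relative errors $\varepsilon$ in payload rates, relative errors $\delta$ in $C$ and in the other client rates, and a factor 2 in provider rates. Thus the instance can be written down in polynomial time. Only the payload rates in part (b) require the computability hypothesis. In part (a), all rates can be taken to be multiples of a common inverse polynomial, so they rescale to polynomially bounded integers.

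### 4.4. The Dynamics

At any time, the *load* of a set of providers is the total load of the clients whose first cached list entry lies in that set. At most $C$ of the $C^2$ clients of a group are themselves cached. A set of load $x$ among those considered below is therefore touched by clients with intensity $xL\pm O(\delta L)$.

**Lemma 3 (Loads and lifetimes).** *Let $t_\pm=1\pm4\varepsilon$, $x\le p+1$ and $\ell\ge1$. The following hold from any initial state.*

*(a) During a period of length $\ell$, except with probability $\ell e^{-\Omega(p^2n^3)}$, every touched item stays cached for at least $t_-$, and every item untouched for $t_+$ is out of the cache.*

*(b) The probability that a period of length $\ell$ contains an interval of length $t_-$ during which a given set of providers has load at least $x$ and is untouched is at most $\ell e^{-xL+O(\delta L)}$. For several such intervals the bounds multiply, provided any two concern disjoint sets or disjoint times.*

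*(c) A provider that receives no request during a period of length $e^{(x+1/80)L}$ stays cached with load at most $x$ throughout that period with probability at most $e^{-L}$.*

**Proof.** See Appendix C.

The exceptional probability in (a) is negligible in every estimate below, and we omit it from now on.

A gate is *empty* if neither $v^0$ nor $v^1$ is cached, and is *in a duel* if both are. Regard the literal "$u=b$" as true when $u^{1-b}$ is not cached. The *target* of a gate is the conjunction of its literals.

Suppose that $v$ is in a duel and has $j$ literals and $j'$ outgoing wires. Then

$$
\operatorname{load}(v^0)=1+j'f+(j-\tfrac12)f,\qquad \operatorname{load}(v^1)=1+j'f+f\cdot\#\{\text{true literals}\}. \tag{7}
$$

Both loads are at most $1.2$, and the target provider leads by at least $1/40$. The two providers of a non-empty gate always have total load at least 2.

A request for a provider is *effective* if its mark exceeds $q(1+\delta)$. In the threshold case, we call every request effective. A *slow request* is a request for $v^0$ or $v^1$ with $v$ slow. Put $\Delta=UL^2/\beta$.

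**Lemma 4 (Gates compute).** *Start from any recurrent state. Condition on there being no slow request in $[0,3\Delta]$, except possibly one at time $2\Delta$. With probability at least $1-e^{-L/100}$, the following hold.*

1. *Just before $2\Delta$, no gate is in a duel and every fast gate holds its target provider.*
2. *If $v^b$ is requested at $2\Delta$, no other slow gate changes during $[2\Delta,3\Delta]$, and any duel at $v$ ends in this interval. If $v$ was non-empty, it ends with its previous provider or its target provider, the target being evaluated just before $2\Delta$. If the request is effective and either $v$ was empty or $b$ was its target, it ends with $v^b$.*

**Proof.** See Appendix D.

**Lemma 5 (The stationary answer).** *In steady state, except with probability $e^{-L/100+O(\delta L)}$, every readout gate $u$ holds $u^z$ and not $u^{1-z}$.*

**Proof.** See Appendix E.

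**Lemma 6 (Hubs follow the answer).** *In steady state, each hub is cached with probability $1-o(1)$ if $z=1$, and $o(1)$ if $z=0$, uniformly over hubs.*

**Proof.** See Appendix F.

### 4.5. Proof of Theorem 2

The total request rate lies between $C$ and $(1+\varepsilon)C$.

If $z=1$, Lemma 6 shows that the $U/2$ payloads produce at least $pUL/4$ hits per unit time.

If $z=0$, hubs serve $o(pUL)$ payload requests per unit time. More precisely, Appendix F bounds the probability that a hub is cached by $e^{-\sigma L+O(\delta L)}$. Since $p\le e^{\delta L}$, this contribution is $o(UL)$. Providers serve at most $3UL$ requests per unit time from clients owned by gates. Requests for providers have total rate $O(U)$, and exact hits on clients and background items have rate $O(1)$. The total is at most $3.5\,UL$.

With $h=3.5\,q\delta/p^4$, we obtain

$$
z=0\ \Rightarrow\ H\le h,\qquad\qquad z=1\ \Rightarrow\ H\ge\frac p{28}\,h .
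$$

For $p=\lceil28K\rceil$, this is part (a). For $p=n$, an approximation within a factor $n^{1/3}$ determines $z$. As $D=O(\log n)$, we have $2^{cD}\le n^{1/3}$ for some constant $c>0$. This is part (b). ∎

## 5. Conclusion

Under independent requests, RND-TTL is a constant-factor approximation in every fixed dimension. The constant grows exponentially with the dimension. Unless P = PSPACE, this growth cannot be avoided in polynomial time for any efficiently computable acceptance function satisfying Assumption 2, other than that of LRU.

These are worst-case statements about the steady state. They are compatible with the good accuracy observed on traces in [9], and hit rates over polynomially many requests can always be estimated by simulation to small additive error. Our hard instances have logarithmic dimension. We do not settle whether randomized acceptance admits arbitrarily accurate estimates in a fixed dimension.

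## References

[1] F. Falchi, C. Lucchese, S. Orlando, R. Perego, F. Rabitti. A metric cache for similarity search. *LSDS-IR*, 2008.

[2] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, S. Vassilvitskii. Nearest-neighbor caching for content-match applications. *WWW*, 2009.

[3] D. D. Biton, R. Friedman. From exact hits to close enough: semantic caching for LLM embeddings. arXiv:2603.03301, 2026.

[4] R. Fagin. Asymptotic miss ratios over independent references. *J. Comput. Syst. Sci.* 14, 1977.

[5] H. Che, Y. Tung, Z. Wang. Hierarchical Web caching systems: modeling, design and experimental results. *IEEE JSAC* 20, 2002.

[6] C. Fricker, P. Robert, J. Roberts. A versatile and accurate approximation for LRU cache performance. *ITC*, 2012.

[7] B. Jiang, P. Nain, D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. *ACM TOMPECS* 3, 2018.

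[8] Y. Ben Mazziane, S. Alouf, G. Neglia, D. S. Menasche. Computing the hit rate of similarity caching. arXiv:2209.03174, 2022.

[9] Y. Ben Mazziane, S. Alouf, G. Neglia, D. S. Menasche. Performance model for similarity caching. arXiv:2309.12149, 2023.

[10] G. Neglia, M. Garetto, E. Leonardi. Similarity caching: theory and algorithms. *IEEE/ACM Trans. Netw.* 30, 2022.

[11] D. Monniaux, V. Touzeau. On the complexity of cache analysis for different replacement policies. *J. ACM* 66, 2019.

[12] D. Gamarnik. On the undecidability of computing stationary distributions and large deviation rates for constrained random walks. *Math. Oper. Res.* 32, 2007.

[13] R. Ibsen-Jensen, K. Chatterjee, M. A. Nowak. Computational complexity of ecological and evolutionary spatial dynamics. *PNAS* 112, 2015.

[14] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.* 18, 1984.

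[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[16] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[17] L. Engebretsen, P. Indyk, R. O'Donnell. Derandomized dimensionality reduction with applications. *SODA*, 2002.

## Appendix A. Proof of Proposition 1

Take a center and $k=2^{\Omega(D)}$ leaves at distance $d$ from it, with the leaves more than $d$ apart. Such points exist by greedy packing of the sphere. Let $C=10k$. Give the center popularity $a=1/C$ and each leaf popularity $b=1/(C\sqrt k)$. Spread the remaining popularity evenly over $C^2$ background items.

**The true hit rate.** Some item of the star is cached exactly when fewer than $C$ distinct background items have been requested since the last star request. The periods during which this holds do not depend on which star items are requested. During such a period, the center is cached if and only if the opening request was for the center. Its occupancy is thus at most $a/(a+kb)$.

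The miss probability is at least $1/2$ in every state, so (5) bounds the total occupancy of the leaves by $2C(a+kb)$. Adding requests for the center, leaf requests served by the center, exact hits on leaves and background hits gives

$$
H\le a+a+2Cb(a+kb)+1/C\le7/C .
$$

**A solution of (1).** Let $G$ be the map that computes $\lambda^i,\lambda^r$ from $o$ and returns the occupancies prescribed by (1). Under the cover condition, $G$ is a continuous self-map of $\{o\in[0,1]^N:\sum_yo_y=C\}$ [9, Prop. 5]. The background items force $C/2\le T\le2C$.

Consider the compact convex subset on which the center has occupancy at least $1-1/k$ and every leaf has occupancy at most $1/(2k)$. On this subset, a leaf has $\lambda^i\le b/k$ and $\lambda^r\le a+b$. Its new occupancy is at most $2e^4k^{-3/2}\le1/(2k)$ for large $k$. The center has $\lambda^i\ge a/2$ and $\lambda^r\ge kb/2$, so its new occupancy satisfies

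$$
\frac{o}{1-o}\ge\frac{e^{\sqrt k/4}-1}{\sqrt k}\ge k .
$$

The subset is invariant, and Brouwer's theorem gives a fixed point in it. There $\tilde H\ge kb/2=\sqrt k/(2C)$, so $\tilde H/H\ge\sqrt k/14$. ∎

## Appendix B. Proof of Lemma 2

First omit the payloads. Take orthonormal vectors $e_x$ indexed by the items, and place each provider or background item $x$ at $e_x$. For a small constant $\zeta>0$, place a client $x$ with list $y_1,\dots,y_j$, where $j\le5$, at the unit vector

$$
\gamma_xe_x+\theta\sum_{i=1}^j(1-i\zeta)\,e_{y_i}.
$$

Its squared distance to $y_i$ is $2-2\theta(1-i\zeta)$, which increases with $i$. All other squared distances are at least $2-10\theta^2>2-\theta$.

Rescale so that $\sqrt{2-\theta}$ becomes $d$. The listed distances are then close to the continuity point $r$, so the acceptance probabilities are as required when $\zeta$ is small. All required inequalities between distances hold with constant margins.

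For any fixed $\gamma>0$, a set of $N$ points can be mapped in deterministic polynomial time to dimension $O(\log N)$, with all distances preserved within a factor $1\pm\gamma$ [16, 17]. Apply this with small $\gamma$, and round the coordinates to rationals.

Next add $O(\log N)$ coordinates, their number being a perfect square. In these coordinates, choose $C^2$ normalized sign vectors $\omega$ with pairwise inner products at most $1/4$. By Hoeffding's inequality, a greedy search through the polynomially many sign vectors finds them.

Fix a rational $r_0$ close to $r$. Place the payload of a hub $y$ at the points $(y,r_0\omega)$. Two such points have squared distance at least $1.5r_0^2>d^2$. Their squared distance to a non-payload item $x\ne y$ is $r_0^2+\|x-y\|^2>d^2$. Payloads of different hubs are at least as far apart as the hubs. ∎

## Appendix C. Proof of Lemma 3

Use a time grid of mesh $\varepsilon$.

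(a) The total request rate is at most $(1+\varepsilon)C$. An interval of length $1-3\varepsilon$ therefore has at most $(1-2\varepsilon)C$ requests on average. An interval of length $1+3\varepsilon$ has at least $(1+2\varepsilon)C$ distinct background requests on average.

Apply Chernoff bounds to the intervals of these lengths that start on the grid, noting that $\varepsilon^2C=\Omega(p^2n^3)$. Outside the stated exceptional probability, every interval of length $t_-$ has fewer than $C$ requests, and every interval of length $t_+$ touches at least $C$ distinct background items. This proves (a).

(b) For a counting process with intensity $\mu$, the product of $\exp(\int_0^t\mu)$ and the indicator of no point up to $t$ is a supermartingale. Hence the probability of no point while the integrated intensity reaches $M$ is at most $e^{-M}$.

An interval of length $t_-$ contains one of $O(\ell/\varepsilon)$ grid intervals of length $1-5\varepsilon$. On that interval, $M=xL-O(\delta L)$. A union bound gives the first claim. For several intervals, apply the same argument to the sum of their counting processes. They have no common points, because a request touches only one item.

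(c) Divide the period into intervals of length $t_+$. Given the past, each has probability at least $e^{-xL-O(\delta L)}$ that the provider is untouched or that its load exceeds $x$ at some time. There are $e^{(x+1/80)L-O(1)}$ intervals, and (a) completes the proof. ∎

## Appendix D. Proof of Lemma 4

**Requests for gate providers.** Put $W=e^{1.45L}$, and consider the requests for the providers $v^0,v^1$ of fast gates in $[0,3\Delta]$. Divide $[\Delta,2\Delta)$ into $U$ equal pieces, and assign pieces to the fast gates in topological order. Except with probability $e^{-L/20+O(\delta L)}$:

- there are at most $e^{O(\delta L)}$ such requests;
- they are more than $W$ apart from one another and from the times $0$ and $2\Delta$;
- each piece contains an effective request for each provider of its gate.

The second claim follows by counting close pairs. For the third, each piece has length $L^2/\beta$. We condition on these requests and their marks. The remaining request processes are still Poisson.

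**The initial period.** By (7) and Lemma 3(c), all initial duels end before $W$, except with probability $Ue^{-L}$.

A gate can become empty only after both providers have been untouched for $t_-$ while having total load at least 2. By Lemma 3(b), no gate becomes empty during $[1,3\Delta]$, except with probability $e^{-L/2+O(\delta L)}$.

**Effective requests succeed.** We claim that, after time $W$, an effective request for an absent $v^b$ inserts it. In the randomized case, this follows from its mark.

In the threshold case, a recurrent state never contains both a client and a provider on its list. It therefore suffices to show that each empty gate holds its helper $g_2$ from time $W$ until it is filled. Then no client owned by any gate is cached, and nothing blocks the insertion.

Consider a gate that is empty at time 1. For a set $X$ of its clients of load $x$ and a helper $g$, a *clearing* is an interval of length $t_++\varepsilon$ with two properties:

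- no client of $X$ is requested;
- among the providers that these clients list, only $g$ is requested, at least once and only in the last $\varepsilon$ time units.

Each interval of this length in $[0,W]$ is a clearing with probability at least $e^{-xL-O(\delta L)}$, independently for disjoint intervals. When $g$ is requested in a clearing, no client of $X$ is cached.

Take first $g=g_1$, with $X$ the set of its clients. Except with probability $e^{-L}$, a clearing occurs by time $e^{1.35L}$ and leaves $g_1$ cached. The two helpers have total load at least $1.3$ while either is cached. By Lemma 3(b), at least one is cached throughout the next $e^{1.1L}$ time units, except with probability $e^{-L/5+O(\delta L)}$. This keeps the clients of $g_1$ out of the cache.

The gate's remaining clients have load less than 1. Except with probability $e^{-L}$, a clearing for them and $g_2$ occurs in the same period and leaves $g_2$ cached. From then on, $g_2$ has load at least 2 while the gate is empty. Lemma 3(b) keeps it cached, except with probability $e^{-L/2+O(\delta L)}$. This proves the claim.

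**Duels.** Suppose that a request starts a duel with loads $x$ and $x'\ge x+1/40$. These loads stay fixed, because no other gate changes during the next $W$ time units.

By Lemma 3(c), the duel ends within $e^{(x+1/80)L}<W$, except with probability $e^{-L}$. The stronger provider has load at least $x'$ during the duel. It either had load at least 2 beforehand or has just been inserted. By Lemma 3(b), it loses with probability at most $e^{-L/80+O(\delta L)}$. Here we apply the lemma from one time unit before the request and sum over the finitely many possible pairs $(x,x')$.

Summing over gates and requests, all of these statements hold except with probability $e^{-L/80+O(\delta L)}\le e^{-L/100}$. On this event every duel is won by the target provider, which gives conclusion 2.

The slow gates do not change during $[W,2\Delta)$. By induction in topological order, each fast gate acquires its target provider by the end of the duels started in its piece, and keeps it until $2\Delta$. This gives conclusion 1. ∎

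## Appendix E. Proof of Lemma 5

Run the stationary process on the whole time axis. Set

$$
\Theta=kL/\beta',\qquad \tau=(2^{n+1}+3)\,\Theta .
$$

A slow request at time $t$ is *good* if no other slow request lies within $3\Delta$ and the conclusions of Lemma 4 hold on $[t-2\Delta,t+\Delta]$. Otherwise it is *bad*. A *death* is an eviction that empties a slow gate. Bad requests and deaths are *incidents*.

### E.1. Incidents are rare

Except with probability $e^{-L/100+O(\delta L)}$, the following hold on $[0,\tau]$.

- (P1) Every interval of length $\Theta$ has more than $k$ effective requests for each provider $v^b$ of a slow gate.
- (P2) Every interval of length $2\Theta$ has at most $k$ bad requests and at most $k$ deaths.
- (P3) There is no incident in $[0,2\Theta]$.

For (P1), apply a Poisson tail bound to consecutive intervals of length $\Theta/2$. The failure probability is $e^{-\Omega(kL)}$ for each interval and provider.

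For (P2), consider a fixed interval of length $3\Theta$. Except with probability $e^{-\Omega(kL)}$, it has at most $e^{O(\delta L)}$ slow requests. We bound three sources of incidents.

First, the gaps between slow requests are independent, and each is shorter than $3\Delta$ with probability at most $e^{-L/50+O(\delta L)}$. A union bound over sets of gaps shows that $k/4$ or more are short with probability $e^{-\Omega(kL)}$. Each short gap spoils at most two requests.

Second, condition on all slow requests. Those not adjacent to a short gap have disjoint windows. By Lemma 4, each is bad with probability at most $e^{-L/100}$, given the past before its window. Hence $k/2$ or more are bad with probability $e^{-\Omega(kL)}$.

Third, each death follows an interval of length $t_-$ in which a pair of load at least 2 is untouched. For deaths of the same gate these intervals are disjoint, because an insertion separates them. By Lemma 3(b), $k$ deaths have probability at most

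$$
\left(3U\Theta\,e^{-2L+O(\delta L)}\right)^k=e^{-\Omega(kL)} .
$$

As $k=n^2$, we can sum these bounds over $O(2^n)$ intervals to obtain (P1) and (P2). The same estimates for a single incident give (P3).

### E.2. The replicas follow the walk

Give a replica $v$ the value 0 if $v^0$ is cached, and 1 otherwise. This is the value read by its outgoing copy gate. For a good request, ignore the temporary change during its duel and record the outcome at the request time. By Lemma 4, a good request to a non-empty gate either leaves the replica unchanged or sets it to its target (6). Call every other change of value a *fault*.

By (P1) and (P2), every interval of length $\Theta$ contains a good effective request for each slow provider. This has two consequences.

First, a replica whose target is constant over such an interval equals its target at some time in the interval.

Second, no slow gate stays empty or in a duel for longer than $\Theta$. A fault is a bad request, the end of a duel started by one, a death, or the refilling that follows a death. Each incident thus causes at most two faults, both within time $\Theta$. Every interval of length $\Theta$ in $(\Theta,\tau]$ therefore has at most $4k=m$ faults, and $(\Theta,2\Theta]$ has none.

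*Starting the walk.* At some time in $[\Theta,2\Theta]$, all bits other than $a(\hat s)$ are firm. Otherwise the target would be $\hat s$ throughout. The majorities could then not change, and all bits would become unanimous, a contradiction.

At that time, define the *current state* to be $s=\hat s$. Afterwards, replace $s$ by $\Psi(s)$ as soon as at most $m$ replicas of bit $a(s)$ hold the value $s_{a(s)}$.

*Invariant.* For every $j\ne a(s)$, the target of bit $j$ is $s_j$, and at most $2m$ of its replicas differ from $s_j$.

We prove this by induction over changes of value. The bound $2m$ implies $\hat s\in\{s,\Psi(s)\}$. If $\hat s=s$, rule (6) gives $s$ or $\Psi(s)$. If $\hat s=\Psi(s)$, then bit $a(s)$ is not firm, since the current state has not advanced. As $a(s)\ne a(\Psi(s))$, rule (6) gives $\Psi(s)$. In both cases bit $j$ has target $s_j$.

Bit $j$ had at most $m$ wrong replicas when it last ceased to be the bit $a(s)$, or at the start of the walk. Its target has been constant since then. If less than $\Theta$ time has elapsed, faults have added at most $m$ wrong replicas. Otherwise every wrong replica has suffered a fault within the last $\Theta$ time units, so there are at most $m$ in total. This proves the invariant.

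*Progress.* Once $s$ has been current for time $\Theta$, all bits other than $a(s)$ are firm and remain so. The target is then $\Psi(s)$. After a further time $\Theta$, at most $m$ replicas of $a(s)$ can hold the old value. The current state therefore advances at least once every $2\Theta$.

By time $\tau$, it has advanced at least $2^n$ times. By Lemma 1, its first bit equals $z$ and is never flipped again. The invariant gives $\hat s_1=z$.

Finally, except with probability $e^{-L/50+O(\delta L)}$, there is no slow request in $[\tau-2\Delta,\tau+\Delta]$. Apply Lemma 4 to this interval. At time $\tau$, every readout gate $u$ holds exactly $u^{\hat s_1}=u^z$. ∎

## Appendix F. Proof of Lemma 6

Consider the hub of a readout gate $u$, and let $t_*=t_++\varepsilon$. By stationarity,

$$
J:=\Pr(\text{hub absent at }0,\text{ cached at }t_*)=\Pr(\text{hub cached at }0,\text{ absent at }t_*).
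$$

We prove four bounds:

$$
J\le e^{-(p+\sigma)L+O(\delta L)}, \tag{8}
$$

$$
J\le\left(\Pr(u^0\text{ cached})+\beta+e^{-fL}\right)e^{-pL+O(\delta L)}, \tag{9}
$$

$$
J\ge\Pr(\text{hub absent},\ u\text{ non-empty})\,e^{-(p+\sigma)L-O(\delta L)}, \tag{10}
$$

$$
J\ge\Pr(\text{hub and }u^0\text{ cached})\,e^{-pL-O(\delta L)}. \tag{11}
$$

**Upper bounds.** An insertion requires a request for the hub, which gives (8) in the randomized case. In the threshold case, it also requires that no payload client was requested during the preceding $t_-$. Such a request would have touched either the hub or that client, and the touched item would still be cached. This supplies the factor $e^{-pL+O(\delta L)}$.

An eviction requires one of $O(1/\varepsilon)$ grid intervals of length $1-5\varepsilon$ during which the hub is cached and untouched. Its load is at least $p$, and is $p+f$ while $u^0$ is absent. Either $u^0$ is cached at the start of the interval, or it is requested during the interval, or it is absent throughout. Applying the intensity bound of Appendix C in these three cases gives (9).

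**Lower bounds.** A provider of $u$ that is cached at time 0 has load at least 1. With probability $e^{-O(\delta L)}$, the next request arrives before $\varepsilon$ and touches it, and it is touched again during $[1/2,3/4]$. It then stays cached until $t_*$. This bound remains valid conditionally on the events below, which concern only requests for the hub and its payload.

For (10) in the randomized case, an effective request for the hub in $[t_+,t_*]$ suffices.

For (10) in the threshold case, require no payload request in $[0,t_*]$, no hub request in $[0,t_+]$, and a hub request in $[t_+,t_*]$. This has probability $e^{-(p+\sigma)L-O(\delta L)}$ or more. All payload clients have left the cache by $t_+$. Keeping a provider of $u$ cached keeps the signal clients out, so the hub is inserted.

For (11), keep $u^0$ cached, so that the signal clients do not touch the hub. During $[0,t_*]$, require no hub request and no payload request with mark below $\varphi(r_0)$. This has probability at least $e^{-pL-O(\delta L)}$. The hub is then untouched and is evicted.

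**Conclusion.** If $z=1$, Lemma 5 with (9) and (10) gives

$$
\Pr(\text{hub absent})\le e^{(\sigma-1/100)L+O(\delta L)}=e^{-L/200+O(\delta L)} .
$$

If $z=0$, Lemma 5 with (8) and (11) gives

$$
\Pr(\text{hub cached})\le e^{-\sigma L+O(\delta L)} .
$$

Both bounds tend to zero when $\delta$ is small enough. ∎
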